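\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Jfb}{J_{\mathrm{fb}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}

\title{Feedback Control of Convection-Cooling:\\ Hiding Open-Loop Protocols in the Initial Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
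We ask which stirring motions can be produced by the instantaneous feedback law of Hu, Liu and Wang for convection-cooling in a smooth bounded domain in two or three dimensions. The law has a control weight $\gamma$ and a horizon $\tau$. For $\tau=\gamma^\mu$ with $1/3<\mu<1/2$ and $\gamma\to0$, we show that it can produce every smooth, compactly supported incompressible motion, with vanishing error, on a logarithmic clock within a short initial time window. It suffices to perturb a given smooth initial temperature by an amount that tends to zero in $C^{0,\beta}$, for any fixed $\beta<1$. This fails for $\beta=1$. A single generic temperature in the little H\"older space produces all of these motions, each along its own sequence $\gamma\to0$. We also prove that, for fixed diffusivity and final time, the cost of the feedback and the cost of no control agree up to a factor $O(1+1/\tau)$, and that for small $\tau$ and suitable data either one exceeds the other by an arbitrarily large factor.
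\end{abstract}

\section{Introduction}

Stirring can speed up the approach of a temperature field to its mean, and it can also slow it down. A practical way to choose the stirring is to compute it at each instant from the current temperature, so that some measure of nonuniformity decreases as fast as possible. Such laws are cheap to evaluate and work well in simulations, but little is known about the motions that they generate. In this work we study this question for the law introduced by Hu, Liu and Wang \cite{HLW}.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$. The temperature $T$ and the velocity $\bv$ satisfy
\begin{equation}\label{state}
\partial_tT=\kappa\Delta T-\bv\cdot\nabla T,\qquad \nabla\cdot\bv=0,\qquad
\frac{\partial T}{\partial n}\Big|_\Gamma=0,\qquad \bv|_\Gamma=0,\qquad T(0)=T_0,
\end{equation}
with diffusivity $\kappa>0$. Write $DT=T-\langle T\rangle$ for the deviation from the spatial mean. For a weight $\gamma>0$ and a final time $t_f\in(0,\infty]$, the cost is
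\begin{equation}\label{cost}
J(\bv)=\frac12\int_0^{t_f}\big(\|DT\|_{L^2}^2+\gamma\|\nabla\bv\|_{L^2}^2\big)\,dt .
\end{equation}
Let $V=\{\bv\in H_0^1(\Omega):\nabla\cdot\bv=0\}$, let $\PP$ be the Leray projector, and let $A=-\PP\Delta$ be the Stokes operator. Let $L=-\Delta$ with Neumann boundary condition, and let $\lambda_1$ be its first positive eigenvalue. The feedback law of \cite{HLW} is obtained by optimizing over a single time step of length $\tau>0$. It reads
\begin{equation}\label{law}
\bv=\frac\tau\gamma A^{-1}\PP\big((E_\tau^{-1}DT)\nabla T\big),\qquad E_\tau=I+\kappa\tau L .
\end{equation}
We denote its cost by $\Jfb$, and the cost of $\bv=0$ by $J_0$.

In the open-loop problem the velocity is free. Once the loop is closed, the velocity is determined by $T_0$ and always points in the direction of steepest descent of $(DT,E_\tau^{-1}DT)$. This suggests that the closed-loop motions are special, and leads to our question: \emph{which open-loop motions can the closed loop perform?}

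For a short horizon and cheap control, it can perform all smooth, compactly supported ones. Let $\tau=\gamma^\mu$ with $1/3<\mu<1/2$, and let $\beta<1$. Given a smooth temperature and such a motion, we construct perturbations of the temperature that vanish in $C^{0,\beta}$ as $\gamma\to0$, and for which the closed-loop flow map follows the motion in $C^1$. This takes place on a logarithmic clock, inside an initial time window that shrinks with $\gamma$. For a generic temperature in the little H\"older space no perturbation is needed, and every such motion appears along some sequence $\gamma\to0$ (Theorem \ref{main}). The restriction $\beta<1$ is sharp, since data bounded in the Lipschitz norm produce no motion in this window. The same construction shows that $\Jfb/J_0$ can be arbitrarily large and arbitrarily small when $\tau$ is small. For fixed $\kappa$, $t_f$ and $\tau$, in contrast, this ratio is bounded above and below uniformly in $T_0$ and $\gamma$ (Theorem \ref{ratio}).

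The closest earlier work is \cite{HLW} itself. It establishes well-posedness, decay estimates that also hold without control, and an energy identity for the mix-norm, and it compares $\Jfb$ with $J_0$ numerically. The law \eqref{law} is a relative of the local-in-time optimal stirring of Lin, Thiffeault and Doering \cite{LTD}, which has been studied with diffusion in \cite{MD}, in general domains in \cite{ZLLD}, and in a shell model in \cite{GWSD}. These works give simulations and one-sided bounds on mixing rates. We know of no earlier description of the set of motions that such a law generates.

Our mechanism is that a rapid oscillation of the temperature exerts a mean stress on the fluid until diffusion removes it. Oscillations with widely separated frequencies therefore act one after another. Several ingredients are borrowed. The decomposition of a stress into rank-one pieces goes back to Nash \cite{Nash} and was brought to fluid equations by De Lellis and Sz\'ekelyhidi \cite{DS}. For the Navier--Stokes equations, decaying high frequencies were used to drive low ones by Bourgain and Pavlovi\'c \cite{BP}. Lacunary families designed with Nash's decomposition appear in the work of Coiculescu and Palasek \cite{CP} and in \cite{Pal,CDP}. In Boussinesq flows, a large initial temperature was used to steer the vorticity by Nersesyan and Rissel \cite{NR,Ris}. The difficulty in our setting is that the oscillations have to move the fluid by a distance of order one, and so they deform all the oscillations that have not yet acted. A small error in the velocity then causes a large error in their phases (cf.\ \cite{Che}). We deal with this by transporting the phases with the unknown exact flow and closing the estimates on the flow map.

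In section \ref{prelim} we rescale the system, bound its cost, and find a time before which H\"older data produce no motion. Section \ref{real} contains the main theorem and its proof. Section \ref{comp} compares the feedback with no control. Two technical lemmas are proved in the Appendix.

Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $L^q_tL^p=L^q(0,t;L^p(\Omega))$, and similarly for other spaces. The convention for gradients is $(\nabla\bv)_{lm}=\partial_mv_l$.

\section{Well-posedness and A Priori Estimates}\label{prelim}

\subsection{Linear Estimates}

For a matrix field $\Sigma$, let $\cS\Sigma$ be the no-slip Stokes velocity with force $\dv\Sigma$. Thus $(\nabla\cS\Sigma,\nabla\boldsymbol\psi)=-(\Sigma,\nabla\boldsymbol\psi)$ for smooth $\boldsymbol\psi\in V$. Gradient forces are absorbed by the pressure, so
\begin{equation}\label{kernel}
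\cS(\chi I)=0,\qquad \cS\big((\nabla\boldsymbol\xi)^\top\big)=0,\qquad \cS(-\nabla\bw)=\bw
\end{equation}
for scalar functions $\chi$, fields $\boldsymbol\xi\in C^1_c(\Omega)$ and $\bw\in V$. For $1<p<\infty$ and integers $k\ge0$, the projector $\PP$ is bounded on $L^p$, and (cf.\ \cite[Chapters III and IV]{Gal})
\begin{equation}\label{stokes}
\|\cS\Sigma\|_{W^{k+1,p}}\le C\|\Sigma\|_{W^{k,p}},\qquad \|A^{-1}\PP F\|_{W^{2,p}}\le C\|F\|_{L^p}.
\end{equation}

We use two standard properties of $L$ (cf.\ \cite{DHP,See}). The first is that $\|L^{1/2}f\|_{L^p}$ and $\|\nabla f\|_{L^p}$ are equivalent on $W^{1,p}$. Hence, uniformly in $\varepsilon>0$,
\begin{equation}\label{resolvent}
\|\nabla(I+\varepsilon L)^{-1}f\|_{L^p}\le C\min\big\{\|\nabla f\|_{L^p},\ \varepsilon^{-1/2}\|f\|_{L^p}\big\}.
\end{equation}
The second is that $L$ has maximal $L^q(0,\infty;L^p)$ regularity on functions with mean zero, for $1<p,q<\infty$. The trace space for $q=2$, $p=6$ is $B^1_{6,2}(\Omega)$, which carries no boundary condition. Therefore
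\begin{equation}\label{maxreg}
\|Lz\|_{L^2_tL^6}\le C\big(\|z(0)\|_{C^2}+\|(\partial_t+L)z\|_{L^2_tL^6}\big).
\end{equation}

In scalar equations, $\dv F$ denotes the functional $\psi\mapsto-(F,\nabla\psi)$ on $W^{1,p'}(\Omega)$, so that $Lz=-\dv\nabla z$. Put
\[
\cB_{p,q}=\big((W^{1,p'})',W^{1,p}\big)_{1-1/q,\,q}.
\]
This space contains $W^{1,p}$. For $q>2$ it equals $B^{1-2/q}_{p,q}(\Omega)$, and so it contains $C^{0,\beta}$ whenever $\beta>1-2/q$. The following lemma is proved in the Appendix by a Lagrangian change of variables (cf.\ \cite{Dan}).

\begin{lemma}\label{drift}
Let $2\le p,q<\infty$, and let $\bu\in C([0,t];V\cap C^1(\overline\Omega))$ satisfy $\|\nabla\bu\|_{L^1_tL^\infty}\le B$. If $z\in C([0,t];L^2)\cap L^2_tH^1$ solves $\partial_tz+\bu\cdot\nabla z+Lz=\dv F+G$, then
\[
\|\nabla z\|_{L^q_tL^p}\le C(\Omega,p,q,B)\big(\|Dz(0)\|_{\cB_{p,q}}+\|F\|_{L^q_tL^p}+\|G\|_{L^q_tL^p}\big).
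\]
\end{lemma}

We will also use the embedding $W^{1,6}\subset C^{0,1/2}$ and the interpolation inequality
\begin{equation}\label{interp}
\|f\|_{L^q_tL^\infty}\le C\|f\|_{L^q_tL^p}^{1-\vartheta}\|f\|_{L^q_tC^{0,1/2}}^{\vartheta},\qquad \vartheta=\frac{2d}{p+2d}.
\end{equation}

\subsection{The Rescaled Closed-Loop System}

Set
\begin{equation}\label{scaling}
\Lambda=\frac{\tau}{\sqrt\gamma},\qquad \varepsilon=\kappa\tau,\qquad \theta(x,t)=\Lambda T(x,t/\kappa),\qquad \bu(x,t)=\kappa^{-1}\bv(x,t/\kappa),
\end{equation}
and let $\eta=(I+\varepsilon L)^{-1}\theta$. Then \eqref{law} becomes $\bu=-\varepsilon^{-1}A^{-1}\PP(\theta\nabla\eta)$. We substitute $\theta=\eta-\varepsilon\Delta\eta$ and discard gradients. The closed-loop system takes the form
\begin{equation}\label{closed}
\partial_t\theta+\bu\cdot\nabla\theta+L\theta=0,\qquad \bu=\cS(\nabla\eta\otimes\nabla\eta),\qquad \eta=(I+\varepsilon L)^{-1}\theta .
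\end{equation}
The feedback thus acts as a capillary stress with the sign reversed, as in models of contractile active fluids (cf.\ \cite{TWMC}). We write $X_t$ for the flow map of $\bu$, and $\cX_t=X_{\kappa t}$ for that of $\bv$.

\begin{lemma}\label{wp}
For $\varepsilon>0$ and $\theta_0\in L^\infty(\Omega)$, system \eqref{closed} has a unique bounded global weak solution. The norms $\|\theta\|_{L^p}$ and $\|D\theta\|_{L^p}$, $2\le p\le\infty$, are nonincreasing in time, and
\begin{equation}\label{crude}
\|\bu\|_{W^{2,6}}\le C\varepsilon^{-3/2}\|\theta_0\|_{L^\infty}^2 .
\end{equation}
For each $t$, the map $\theta_0\mapsto(\theta,\bu,X)$ is continuous from $L^\infty$ to $C([0,t];L^2\times C^1\times C^1)$.
\end{lemma}

\begin{proof}
The argument is essentially that of \cite[Theorem 3.3]{HLW}. The monotonicity of the norms holds for every bounded velocity in $V$. The formula $\bu=-\varepsilon^{-1}A^{-1}\PP(\theta\nabla\eta)$, with \eqref{stokes} and \eqref{resolvent}, gives \eqref{crude}. It also shows that, on bounded subsets of $L^\infty$, the map $\theta\mapsto\bu$ is Lipschitz from $L^p$ to $W^{2,p}$ for $p=2,6$. Two solutions of the linear equation with velocities $\bu_1,\bu_2$ satisfy
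\[
\frac{d}{dt}\|\theta_1-\theta_2\|_{L^2}^2\le\|\theta_2\|_{L^\infty}^2\|\bu_1-\bu_2\|_{L^2}^2 .
\]
The contraction principle and Gr\"onwall's inequality now give existence, uniqueness and continuous dependence in $C([0,t];L^2)$. By boundedness the same holds in $C([0,t];L^6)$. This gives the continuity of $\bu$ in $W^{2,6}$, and hence that of $X$ in $C^1$.
\end{proof}

\subsection{Cost Estimates and a Waiting Time}

The next lemma rests on the energy identity in \cite[Remark 3.4]{HLW}, rewritten in terms of the running cost.

\begin{lemma}\label{costlem}
Let $T_0\in L^\infty(\Omega)$, $m_0=(DT_0,E_\tau^{-1}DT_0)$ and $c_f=1-e^{-2\kappa\lambda_1t_f}$. Both $J=\Jfb$ and $J=J_0$ satisfy
\begin{equation}\label{costbounds}
c_f\,\frac{\tau m_0}{4}\le J\le\Big(1+\frac1{\kappa\tau\lambda_1}\Big)\frac{\tau m_0}4 .
\end{equation}
Moreover, the feedback satisfies $\gamma\int_0^\infty\|\nabla\bv\|_{L^2}^2\,dt\le\frac\tau2\|T_0\|_{L^2}^2$.
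\end{lemma}

\begin{proof}
Let $m(t)=(DT,E_\tau^{-1}DT)$, and test \eqref{state} with $\tau E_\tau^{-1}DT$. We have $\kappa\tau LE_\tau^{-1}=I-E_\tau^{-1}$. For both controls we also have $\tau(\bv\cdot\nabla T,E_\tau^{-1}DT)=\gamma\|\nabla\bv\|_{L^2}^2$. Hence
\begin{equation}\label{identity}
\|DT\|_{L^2}^2+\gamma\|\nabla\bv\|_{L^2}^2=m-\frac\tau2m' .
\end{equation}
Since $\|DT\|_{L^2}^2\ge(1+\kappa\tau\lambda_1)m$, this gives $0\le 2\kappa\lambda_1m\le-m'$ and $\gamma\|\nabla\bv\|_{L^2}^2\le-\frac\tau2m'$. In particular, $c_fm_0\le m_0-m(t_f)\le m_0$. Integration in time proves both claims.
\end{proof}

H\"older data need a certain time before they can set the fluid in motion.

\begin{thm}\label{rigid}
Fix $\kappa,\sigma,R>0$ and $0<\beta'<\beta\le1$. There are $\gamma_0,C>0$ with the following property. If $\gamma\le\gamma_0$, $\|T_0\|_{C^{0,\beta}}\le R$, and $\tau,t\in(0,1]$ satisfy $\tau^2t^{\beta'}\le\gamma^{1+\sigma}$, then the closed-loop solution obeys
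\[
\int_0^t\|\nabla\bv\|_{L^\infty}\,dt'\le\gamma^{\sigma/2},\qquad \|DT(t)\|_{L^2}^2\ge\|DT_0\|_{L^2}^2-Ct^{\beta'} .
\]
\end{thm}

\begin{proof}
Let $q=2/(1-\beta')$, and choose $p\ge2$ so large that $\sigma(1-\vartheta)-\vartheta>\sigma/2$. Let $s\le\kappa t$ be maximal with $\|\nabla\bu\|_{L^1_sL^\infty}\le1$. By H\"older's inequality in time and Lemma \ref{drift},
\begin{equation}\label{holder}
\|\nabla\theta\|_{L^2_sL^{2p}}^2\le s^{\beta'}\|\nabla\theta\|_{L^q_sL^{2p}}^2\le C\Lambda^2t^{\beta'}\le C\gamma^\sigma .
\end{equation}
Thus $\|\nabla\bu\|_{L^1_sL^p}\le C\gamma^\sigma$ by \eqref{stokes} and \eqref{resolvent}. From \eqref{crude} we get $\|\nabla\bu\|_{L^1_sC^{0,1/2}}\le C\varepsilon^{-3/2}\Lambda^2\le C/\gamma$. Inequality \eqref{interp} then gives $\|\nabla\bu\|_{L^1_sL^\infty}\le\gamma^{\sigma/2}<1$ for small $\gamma$. Hence $s=\kappa t$, and the first claim follows. The second follows from \eqref{holder} and $\frac{d}{dt}\|D\theta\|_{L^2}^2=-2\|\nabla\theta\|_{L^2}^2$.
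\end{proof}

\begin{corollary}\label{lower}
Fix $\kappa$, $t_f$, $0<\beta\le1$, a nonconstant $T_0\in C^{0,\beta}(\overline\Omega)$ and $\nu>1/(2+\beta)$. Then $\inf_{\tau>0}\Jfb\ge c\gamma^\nu$ for all small $\gamma$.
\end{corollary}

\begin{proof}
An eigenfunction expansion gives $\tau m_0\ge c\min\{\tau,1\}$, so \eqref{costbounds} covers $\tau\ge\gamma^\nu$. If $\tau<\gamma^\nu$, choose $\beta'<\beta$ with $\sigma=(2+\beta')\nu-1>0$, and apply Theorem \ref{rigid} with $t=\gamma^\nu$. For small $\gamma$, half of the initial variance survives on $[0,\gamma^\nu]$.
\end{proof}

The two obstructions in this proof balance near $\tau=\gamma^{1/(2+\beta)}$. As $\beta$ runs over $(0,1)$, this exponent runs over $(1/3,1/2)$, which is the range that we consider next.

\section{Realization of Open-Loop Protocols by the Closed-Loop System}\label{real}

A \emph{protocol} is a divergence-free field $\bw\in C^\infty([0,1]\times\overline\Omega)$ that vanishes outside a fixed compact subset of $\Omega$. Its flow is denoted by $\Phi_s$, $0\le s\le1$. For $0\le\beta<1$, let $c^{0,\beta}$ be the closure of $C^\infty(\overline\Omega)$ in $C^{0,\beta}(\overline\Omega)$. In particular, $c^{0,0}=C(\overline\Omega)$.

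Fix $\kappa>0$, $\mu\in(1/3,1/2)$ and $\beta\in[0,1)$. Choose any exponents $r_0,r_1$ with
\begin{equation}\label{window}
1-2\mu<r_1<r_0<\mu,\qquad \beta r_0<1-2\mu .
\end{equation}
Such exponents exist because $\mu>1/3$ and $\beta<1$. Put $\tau=\gamma^\mu$, and define the clock
\[
t_\gamma(s)=\gamma^{(1-s)r_0+sr_1},\qquad 0\le s\le1 .
\]
For the closed-loop solution with initial temperature $T_0$, set
\[
\err_\gamma(T_0,\bw)=\sup_{0\le s\le1}\Big(\|\cX_{t_\gamma(s)}-\Phi_s\|_{C^1}+\|T(t_\gamma(s))-T_0\circ\Phi_s^{-1}\|_{L^2}\Big).
\]

\begin{thm}\label{main}
With these choices, the following hold.
\begin{enumerate}
\item[(a)] For every $T_0\in c^{0,\beta}$ and every protocol $\bw$, there are $T_0^\gamma\in C^\infty(\overline\Omega)$ such that
\[
\|T_0^\gamma-T_0\|_{C^{0,\beta}}\to0\quad\text{and}\quad\err_\gamma(T_0^\gamma,\bw)\to0\qquad\text{as }\gamma\to0 .
\]
\item[(b)] There is a dense $G_\delta$ subset of $c^{0,\beta}$, each element $T_0$ of which satisfies
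\[
\liminf_{\gamma\to0}\err_\gamma(T_0,\bw)=0\qquad\text{for every protocol }\bw .
\]
\item[(c)] If $0<\tilde\beta\le1$ and $\tilde\beta r>1-2\mu$, then $\sup_{t\le\gamma^r}\|\cX_t-\id\|_{C^1}\to0$ as $\gamma\to0$, uniformly for $T_0$ in bounded subsets of $C^{0,\tilde\beta}(\overline\Omega)$.
\end{enumerate}
\end{thm}

By (c) with $\tilde\beta=1$ and $r=r_1$, the data in (a) cannot be bounded in the Lipschitz norm unless $\bw=0$. Part (c) also shows that (a) and (b) would fail if $\beta r_0>1-2\mu$. When $\mu\ge1/(2+\beta)$, the condition $r_0<\mu$ follows from $\beta r_0<1-2\mu$. In that case $\gamma^{(1-2\mu)/\beta}$ is the sharp power of $\gamma$ at which protocols can start.

\subsection{Elementary Waves and Their Compositions}

Formally, a temperature $a\cos(K\varphi)$ with large $K$ evolves under \eqref{closed}, in the time variable $K^2t$, according to
\begin{equation}\label{cell}
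\partial_t\varphi+U\cdot\nabla\varphi=0,\qquad
\partial_ta+U\cdot\nabla a=-|\nabla\varphi|^2a,\qquad
U=\tfrac12\cS\big(a^2\nabla\varphi\otimes\nabla\varphi\big).
\end{equation}
We first solve this system. Its relation to \eqref{closed} is established in Proposition \ref{stab}.

\begin{lemma}\label{wave}
Let $b\in C_c^\infty(\Omega)$ and let $e$ be a unit vector. There are $h_0,C>0$, depending only on $\Omega$ and on an upper bound for $\|b\|_{H^5}$, with the following property. For $0<h\le h_0$, system \eqref{cell} has a global solution with $\varphi(0)=e\cdot x$ and $a(0)=2\sqrt h\,b$. The amplitude $a(t)$ has compact support in $\Omega$, $|\nabla\varphi|\ge1/2$, and
\begin{equation}\label{wavebounds}
\|\varphi(t)-e\cdot x\|_{C^3}\le Ch,\qquad \|a(t)\|_{C^2}\le C\sqrt h\,e^{-t/2},\qquad \|U(t)\|_{C^3}\le Che^{-t}.
\end{equation}
The flow $Y(t)$ of $U$ has a limit $\Psi=Y(\infty)$, and
\begin{equation}\label{waveflow}
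\|Y(t)-Y(t')\|_{C^2}\le Ch|e^{-t}-e^{-t'}|,\qquad \|\Psi-\id-h\,\cS(b^2e\otimes e)\|_{C^1}\le Ch^2 .
\end{equation}
\end{lemma}

The proof is in the Appendix. We call such a solution a \emph{wave}. For a finite list of waves $(a_j,\varphi_j,U_j,Y_j,\Psi_j)$, $1\le j\le N$, we write $\Psi^0=\id$ and $\Psi^j=\Psi_j\circ\dots\circ\Psi_1$.

\begin{lemma}\label{synth}
For every protocol $\bw$ and every $\zeta>0$ there is a list of $N\ge2$ waves such that
\[
\|Y_j(t)\circ\Psi^{j-1}-\Phi_s\|_{C^1}\le\zeta\qquad\text{for }1\le j\le N,\quad t\in[0,\infty],\quad s\in\Big[\frac{j-1}N,\frac jN\Big].
\]
\end{lemma}

\begin{proof}
We use Nash's decomposition in an explicit form. Let $e_1,\dots,e_{d^2}$ consist of the $d$ coordinate vectors together with the normalized sum and difference of each pair of them. Then $\sum_ie_i\otimes e_i=dI$, and the matrices $e_i\otimes e_i$ span the symmetric matrices. So there are linear forms $\ell_i$ with $\Sigma=\sum_i\ell_i(\Sigma)e_i\otimes e_i$ for all symmetric $\Sigma$.

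Take $\Sigma=-\nabla\bw-(\nabla\bw)^\top$, and a cutoff $\chi\in C_c^\infty(\Omega)$ equal to one on the support of $\bw$. For a large constant $c_0$, the functions $b_i=\chi\sqrt{c_0+\ell_i(\Sigma)}$ are smooth on $[0,1]\times\overline\Omega$. They satisfy $\sum_ib_i^2e_i\otimes e_i=\Sigma+c_0d\chi^2I$. By \eqref{kernel},
\[
\sum_i\cS\big(b_i(s)^2e_i\otimes e_i\big)=\bw(s).
\]

Let $h=1/n$ and $N=nd^2$. The list consists of $n$ consecutive blocks, indexed by $l=0,\dots,n-1$. Block $l$ contains the $d^2$ waves with data $(b_i(lh),e_i,h)$. By \eqref{waveflow}, the composition of its maps equals $\id+h\bw(lh)+O(h^2)$ in $C^1$, uniformly in $l$. The same expansion holds for $\Phi_{(l+1)h}\circ\Phi_{lh}^{-1}$. All partial compositions have gradient at most $(1+Ch)^N\le C$. Hence the errors $y_l=\|\Psi^{ld^2}-\Phi_{lh}\|_{C^1}$ satisfy
\[
y_0=0,\qquad y_{l+1}\le(1+Ch)y_l+Ch^2,
\]
and so $y_l\le Ch$. Within one block, both maps in the statement change by at most $Ch$ in $C^1$. It remains to take $n$ large.
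\end{proof}

\subsection{Stability of a Superposition of Waves}

Fix a list of $N\ge2$ waves, a function $f\in C^2(\overline\Omega)$ and a number $M\ge1$. For small $\delta>0$, we consider positive parameters $K_1,\dots,K_N,\alpha,t_*,\varepsilon$ such that
\begin{equation}\label{params}
K_{j+1}\le\delta^2K_j,\quad K_N\ge\delta^{-1},\quad \max\{K_1,\alpha\}\le\delta^{-M},\quad t_*\le1,\quad \alpha^2t_*\le\delta^2,\quad \varepsilon K_1^2\le\delta^2 .
\end{equation}
In the rest of this subsection, $a_j,\varphi_j,U_j$ and $Y_j$ are evaluated at time $K_j^2t$. Put
\[
W_j=a_j\cos(K_j\varphi_j),\qquad P_j=Y_j\circ\Psi^{j-1},
\]
and take the initial datum
\begin{equation}\label{datum}
\theta_0=\alpha f+\sum_{j=1}^NW_j(0)\circ\Psi^{j-1}.
\end{equation}
The composition with $\Psi^{j-1}$ compensates in advance for the deformation caused by the first $j-1$ waves. Let $t_0=0$, $t_j=(K_jK_{j+1})^{-1}$ for $1\le j<N$, and $t_N=\infty$.

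\begin{prop}\label{stab}
There are $\delta_0,C>0$, depending only on $\Omega$, the waves, $f$ and $M$, such that the following holds under \eqref{params} with $\delta\le\delta_0$. The solution of \eqref{closed} with datum \eqref{datum} satisfies, for $t\le t_*$,
\begin{align}
\|X_t-P_j(t)\|_{C^1}&\le C\delta^{1/2}\qquad\text{if }t_{j-1}\le t\le t_j,\label{concl1}\\
\|\theta(t)-\alpha f\circ X_t^{-1}\|_{L^2}&\le C\delta+Ce^{-K_N^2t/2}.\label{concl2}
\end{align}
\end{prop}

\begin{proof}
Fix $p\ge2$ so large that $(1+6M)\vartheta\le1/2$, with $\vartheta$ as in \eqref{interp}.

We will use the following comparison of flows. Let $\bu_1,\bu_2$ take values in $V$, with $\|\bu_1\|_{L^1C^1}+\|\bu_2\|_{L^1C^2}\le C$. Let $\partial_tX_i=\bu_i\circ X_i$, where the $X_i(t')$ are volume-preserving diffeomorphisms with gradients bounded by $C$. Then, for $t\ge t'$ and $q\in\{p,\infty\}$,
\begin{equation}\label{flows}
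\|(X_1-X_2)(t)\|_{W^{1,q}}\le C\|(X_1-X_2)(t')\|_{W^{1,q}}+C\int_{t'}^t\|\bu_1-\bu_2\|_{W^{1,q}} .
\end{equation}
To see this, write $\partial_t(X_1-X_2)=(\bu_1-\bu_2)\circ X_1+(\bu_2\circ X_1-\bu_2\circ X_2)$. The $W^{1,q}$ norms of the two terms are at most $C\|\bu_1-\bu_2\|_{W^{1,q}}$ and $C\|\bu_2\|_{C^2}\|X_1-X_2\|_{W^{1,q}}$, so Gr\"onwall's inequality applies.

\medskip\noindent\emph{Step 1: the reference flow.}
Let $g_j=K_je^{-K_j^2t/2}$ and $g=\sum_jg_j$. By \eqref{params},
\begin{equation}\label{weights}
\int_0^\infty g_j^2\,dt=1,\qquad \int_0^\infty g_ig_j\,dt\le2\delta^2\quad(i\ne j),\qquad \int_{(0,\infty)\setminus[t_{j-1},t_j]}g_j^2\,dt\le2\delta^2 .
\end{equation}
Let $\bar U=\sum_jK_j^2U_j$, and let $\bar X$ be its flow. By \eqref{wavebounds}, $\|K_j^2U_j\|_{C^2}\le Cg_j^2$. The map $P_j$ moves with velocity $K_j^2U_j$, which differs from $\bar U$ by at most $C\delta^2$ in $L^1(t_{j-1},t_j;C^2)$. By \eqref{waveflow}, both $P_j(t_j)$ and $P_{j+1}(t_j)$ are within $C\delta^2$ of $\Psi^j$ in $C^1$. Induction on $j$ with \eqref{flows} therefore gives
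\begin{equation}\label{sigma}
\sigma_j(t):=\|\bar X_t-P_j(t)\|_{C^1}\le C\delta^2\qquad\text{on }[t_{j-1},t_j].
\end{equation}
Since $\sigma_j\le C$ at all times, \eqref{weights} yields $\|g_j\sigma_j\|_{L^2(0,\infty)}\le C\delta$.

Now define
\[
\rho(t)=\|X_t-\bar X_t\|_{W^{1,p}},\qquad \cE(t)=\delta+\|g\rho\|_{L^2(0,t)} .
\]
Let $t^\dagger$ be the largest $t\le t_*$ for which
\begin{equation}\label{boot}
\|\nabla(\bu-\bar U)\|_{L^1_tL^\infty}\le1,\qquad \cE(t)\le\delta^{1/2}.
\end{equation}
Both quantities are continuous in $t$, so $t^\dagger>0$. From now on $t\le t^\dagger$. Then $\|\nabla\bu\|_{L^1_tL^\infty}\le C$. Consequently $X_t$ and $X_t^{-1}$ are bounded in $C^1$, and Lemma \ref{drift} applies with a constant independent of $\delta$.

\medskip\noindent\emph{Step 2: rough bounds in a higher norm.}
We have $\|\theta_0\|_{C^k}\le C\delta^{-kM}$ for $k=1,2$. Lemma \ref{drift} gives $\|\nabla\theta\|_{L^8_tL^8}\le C\delta^{-M}$. By \eqref{stokes}, \eqref{resolvent} and $W^{1,4}\subset L^\infty$, it follows that $\|\bu\|_{L^4_tL^\infty}\le C\delta^{-2M}$. As $t\le1$, we get $\|\bu\cdot\nabla\theta\|_{L^2_tL^6}\le C\delta^{-3M}$. Now use \eqref{maxreg} and $\|\nabla\eta\|_{W^{1,6}}\le C\|L\eta\|_{L^6}\le C\|L\theta\|_{L^6}$. Since $W^{1,6}$ is an algebra, we obtain
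\begin{equation}\label{high}
\|\nabla\eta\|_{L^2_tC^{0,1/2}}\le C\delta^{-3M},\qquad \|\nabla\bu\|_{L^1_tC^{0,1/2}}\le C\delta^{-6M}.
\end{equation}

\medskip\noindent\emph{Step 3: the temperature.}
We transport the waves with the exact flow. Let
\[
Z_j=P_j\circ X_t^{-1},\qquad \theta^\sharp=\alpha f\circ X_t^{-1}+\sum_jW_j\circ Z_j,\qquad z=\theta-\theta^\sharp .
\]
Then $z(0)=0$. Each $Z_j$ is a volume-preserving diffeomorphism, bounded in $C^1$ together with its inverse. Since $Z_j-\id=(P_j-X_t)\circ X_t^{-1}$, we have $\|Z_j-\id\|_{W^{1,p}}\le C(\rho+\sigma_j)$. By Step 1 and $K_j\ge\delta^{-1}$,
\begin{equation}\label{omega}
\omega_j:=g_j\big(\|Z_j-\id\|_{W^{1,p}}+K_j^{-1}\big)\qquad\text{satisfies}\qquad\|\omega_j\|_{L^2(0,t)}\le C\cE(t).
\end{equation}
Let $k_j=\nabla\varphi_j$. Differentiating $W_j\circ Z_j\circ X_t=W_j\circ P_j$ in time and using \eqref{cell}, we find
\[
(\partial_t+\bu\cdot\nabla)(W_j\circ Z_j)=-\big(K_j^2|k_j|^2W_j\big)\circ Z_j .
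\]
Put $\mathbf c_j=(2k_j\cdot\nabla a_j+a_j\Delta\varphi_j)k_j/|k_j|^2$. A direct calculation gives
\[
-K_j^2|k_j|^2W_j=\dv(\nabla W_j-Q_j)-G_j,
\]
where $Q_j=\mathbf c_j\cos(K_j\varphi_j)$ and $G_j=(\Delta a_j-\dv\mathbf c_j)\cos(K_j\varphi_j)$. By \eqref{wavebounds}, $|Q_j|+|G_j|\le Cg_j/K_j$ and $|\nabla W_j|\le Cg_j$.

For a compactly supported field $Q$, a change of variables shows that $(\dv Q)\circ Z_j=\dv\big((\nabla Z_j)^{-1}Q\circ Z_j\big)$. Hence $\partial_tz+\bu\cdot\nabla z+Lz=\dv F+G$, where $G=\sum_jG_j\circ Z_j$ and
\[
F=\alpha\nabla(f\circ X_t^{-1})+\sum_j\Big[\big((\nabla Z_j)^\top-(\nabla Z_j)^{-1}\big)(\nabla W_j)\circ Z_j+(\nabla Z_j)^{-1}Q_j\circ Z_j\Big].
\]
Thus $\|F\|_{L^p}+\|G\|_{L^p}\le C\alpha+C\sum_j\omega_j$. Since $\alpha\sqrt{t_*}\le\delta$, Lemma \ref{drift} and the $L^2$ energy estimate give
\begin{equation}\label{zest}
\|\nabla z\|_{L^2_tL^p}+\|z(t)\|_{L^2}\le C\cE(t).
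\end{equation}

Next we isolate the leading part of $\nabla\theta$. Set
\[
\phi_j=\varphi_j\circ Z_j,\qquad H_j=-K_ja_jk_j\sin(K_j\phi_j),\qquad H=\sum_jH_j .
\]
Here only the phase is composed with $Z_j$. The field $H_j$ has compact support, and
\[
\|H_j\|_{L^\infty}\le Cg_j,\qquad \|H_j\|_{C^1}\le CK_jg_j,\qquad \|\nabla\phi_j-k_j\|_{L^p}\le C\|Z_j-\id\|_{W^{1,p}} .
\]
The chain rule gives $\|\nabla(W_j\circ Z_j)-H_j\|_{L^p}\le C\omega_j$. Together with \eqref{omega}, \eqref{zest} and $\alpha\sqrt{t_*}\le\delta$, this shows that
\begin{equation}\label{thetaH}
\|\nabla\theta-H\|_{L^2_tL^p}\le C\cE(t).
\end{equation}

\medskip\noindent\emph{Step 4: the filter.}
Let $\psi$ solve $L\psi=-\dv H$. Then $\nabla(\theta-\psi)=(I-\PP)(\nabla\theta-H)$, and
\[
\eta-\theta=\big((I+\varepsilon L)^{-1}-I\big)(\theta-\psi)+\varepsilon(I+\varepsilon L)^{-1}\dv H .
\]
By \eqref{resolvent} and $\sqrt\varepsilon K_1\le\delta$, we get $\|\nabla(\eta-\theta)\|_{L^p}\le C\|\nabla\theta-H\|_{L^p}+C\delta g$. Therefore $\mathbf r=\nabla\eta-H$ satisfies
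\begin{equation}\label{rest}
\|\mathbf r\|_{L^2_tL^p}\le C\cE(t),\qquad \|\mathbf r\|_{L^2_tL^\infty}\le C\delta^{(1-\vartheta)/2-3M\vartheta}\le C .
\end{equation}
For the second bound we used \eqref{interp}, \eqref{boot}, \eqref{high} and $\|H\|_{L^2_tC^1}\le C\delta^{-M}$.

\medskip\noindent\emph{Step 5: the velocity.}
Expand
\[
\nabla\eta\otimes\nabla\eta=\sum_jH_j\otimes H_j+\sum_{i\ne j}H_i\otimes H_j+H\otimes\mathbf r+\mathbf r\otimes H+\mathbf r\otimes\mathbf r .
\]
By \eqref{weights} and \eqref{rest}, all terms after the first sum have norm at most $C\cE(t)$ in $L^1_tL^p$. In the first sum,
\[
H_j\otimes H_j=\tfrac12K_j^2a_j^2\,k_j\otimes k_j-\tfrac12K_j^2a_j^2\cos(2K_j\phi_j)\,k_j\otimes k_j .
\]
The operator $\cS$ maps the first term to $K_j^2U_j$. To treat the second, let $\boldsymbol\xi_j=\frac14K_ja_j^2\sin(2K_j\phi_j)k_j\in C_c^1(\Omega)$. Then
\[
\big\|(\nabla\boldsymbol\xi_j)^\top-\tfrac12K_j^2a_j^2\cos(2K_j\phi_j)\,k_j\otimes k_j\big\|_{L^p}
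\le Cg_j^2\big(\|\nabla\phi_j-k_j\|_{L^p}+K_j^{-1}\big)\le Cg_j\omega_j,
\]
and $\cS((\nabla\boldsymbol\xi_j)^\top)=0$ by \eqref{kernel}. From \eqref{stokes} and \eqref{omega} we conclude that
\begin{equation}\label{uest}
\|\bu-\bar U\|_{L^1_tW^{1,p}}\le C\cE(t).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{flows} and \eqref{uest}, $\rho(t)\le C\cE(t)$. Thus
\[
\rho(t)^2\le C\delta^2+C\int_0^tg^2\rho^2\,dt' .
\]
Since $\int_0^\infty g^2\,dt\le N^2$, Gr\"onwall's inequality gives $\rho\le C\delta$ and $\cE\le C\delta$. Interpolating between \eqref{uest} and \eqref{high}, we obtain
\[
\|\nabla(\bu-\bar U)\|_{L^1_tL^\infty}\le C\delta^{1-\vartheta-6M\vartheta}\le C\delta^{1/2}.
\]
For small $\delta$, both inequalities in \eqref{boot} are therefore strict at $t^\dagger$. Hence $t^\dagger=t_*$. Now \eqref{flows} with $q=\infty$ and \eqref{sigma} give \eqref{concl1}. Finally, \eqref{zest} and $|W_j|\le Ce^{-K_j^2t/2}$ give \eqref{concl2}.
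\end{proof}

\subsection{Proof of Theorem \ref{main}}

(a) Let $f\in C^\infty(\overline\Omega)$ and $\zeta>0$, and take the waves from Lemma \ref{synth}. In \eqref{scaling} we have $\Lambda=\gamma^{\mu-1/2}$ and $\varepsilon=\kappa\gamma^\mu$. Choose
\[
\alpha=\Lambda,\qquad t_*=\kappa t_\gamma(1),\qquad K_j=\Big(\kappa\,t_\gamma\Big(\frac{j-1/2}{N}\Big)\Big)^{-1/2}.
\]
Then $t_j=\kappa t_\gamma(j/N)$ for $1\le j<N$. Moreover, for $\gamma<1$,
\[
\frac{K_{j+1}}{K_j}=\gamma^{\frac{r_0-r_1}{2N}},\qquad K_N^{-2}\le t_*=\kappa\gamma^{r_1},\qquad \alpha^2t_*=\kappa\gamma^{r_1-(1-2\mu)},\qquad \varepsilon K_1^2\le\gamma^{\mu-r_0}.
\]
All these exponents are positive by \eqref{window}. So \eqref{params} holds for small $\gamma$ with $\delta=\gamma^{\nu}$ and $M=1/\nu$, provided that $\nu>0$ is fixed small enough.

Let $f^\gamma=\theta_0/\Lambda$, with $\theta_0$ given by \eqref{datum}. Then $f^\gamma\in C^2(\overline\Omega)\subset c^{0,\beta}$, and
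\[
\|f^\gamma-f\|_{C^{0,\beta}}\le C\Lambda^{-1}K_1^\beta\le C\gamma^{(1-2\mu-\beta r_0)/2}\to0 .
\]
By Proposition \ref{stab} and Lemma \ref{synth}, the solution with initial temperature $f^\gamma$ satisfies, for all $s\in[0,1]$,
\[
\|\cX_{t_\gamma(s)}-\Phi_s\|_{C^1}\le\zeta+C\delta^{1/2},\qquad \|T(t_\gamma(s))-f\circ\cX_{t_\gamma(s)}^{-1}\|_{L^2}\le C/\Lambda .
\]
Hence $\limsup_{\gamma\to0}\err_\gamma(f^\gamma,\bw)\le C_1\zeta$, where $C_1$ depends only on $\Omega$, $f$ and $\bw$. Given $T_0\in c^{0,\beta}$, we first take $f$ close to $T_0$ and then take $\zeta$ small. This shows that
\[
\inf_{\tilde T\in c^{0,\beta}}\big(\|\tilde T-T_0\|_{C^{0,\beta}}+\err_\gamma(\tilde T,\bw)\big)\to0\qquad\text{as }\gamma\to0 .
\]
By Lemma \ref{wp}, $\err_\gamma(\cdot,\bw)$ is continuous on $c^{0,\beta}$. The infimum may therefore be taken over smooth $\tilde T$, which proves (a).

(b) The space $C([0,1];C^1(\overline\Omega))$ is separable. So there are protocols $\bw_i$, $i\in\mathbb N$, whose flows are dense among the flows of all protocols. The sets
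\[
O_{i,n}=\bigcup_{0<\gamma<1/n}\big\{T_0\in c^{0,\beta}:\err_\gamma(T_0,\bw_i)<1/n\big\}
\]
are open, and they are dense by (a). By Baire's theorem, their intersection is a dense $G_\delta$. Each $T_0$ in it satisfies the claim for every $\bw_i$. If the flow of $\bw_i$ tends to that of $\bw$, then $\err_\gamma(T_0,\bw_i)-\err_\gamma(T_0,\bw)$ tends to zero uniformly in $\gamma$, because $T_0$ is uniformly continuous. So the claim holds for every $\bw$.

(c) Choose $\beta'<\tilde\beta$ with $\sigma=\beta'r-(1-2\mu)>0$, and apply Theorem \ref{rigid} with $t=\gamma^r$. \qed

\section{Comparison with the Uncontrolled System}\label{comp}

The motions of section \ref{real} are over after a short time. Their effect can nevertheless dominate the cost on the whole interval $[0,t_f]$.

\begin{thm}\label{ratio}
Fix $\kappa>0$ and $t_f\in(0,\infty]$.
\begin{enumerate}
\item[(a)] For all $\tau,\gamma>0$ and all nonconstant $T_0\in L^\infty(\Omega)$,
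\[
\frac1{Q_\tau}\le\frac{\Jfb}{J_0}\le Q_\tau,\qquad Q_\tau=\frac{1}{1-e^{-2\kappa\lambda_1t_f}}\Big(1+\frac1{\kappa\tau\lambda_1}\Big).
\]
\item[(b)] For every $R>1$ there are $\Theta_+,\Theta_-\in C^2(\overline\Omega)$ and $\tau_0>0$ such that, for all $\tau\le\tau_0$ and all $\gamma>0$,
\[
\frac{\Jfb}{J_0}>R\quad\text{if }T_0=\frac{\sqrt\gamma}{\tau}\Theta_+,\qquad\qquad
\frac{\Jfb}{J_0}<\frac1R\quad\text{if }T_0=\frac{\sqrt\gamma}{\tau}\Theta_- .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from \eqref{costbounds}. For (b), write $\|f\|_{-1}=\|L^{-1/2}Df\|_{L^2}$.

\medskip\noindent\emph{Step 1: reduction to the variance.}
Let $\mathcal I=\int_0^\infty\|D\theta\|_{L^2}^2\,dt$ for the solution of \eqref{closed}. The corresponding integral for the heat equation is $\mathcal I_0=\frac12\|\theta_0\|_{-1}^2$. Both evolutions satisfy $\|D\theta(t+t')\|_{L^2}\le e^{-\lambda_1t'}\|D\theta(t)\|_{L^2}$. Together with the last claim of Lemma \ref{costlem}, this gives
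\begin{equation}\label{JI}
c_f\mathcal I\le2\kappa\Lambda^2\Jfb\le \mathcal I+\frac\varepsilon2\|\theta_0\|_{L^2}^2,\qquad c_f\mathcal I_0\le2\kappa\Lambda^2J_0\le \mathcal I_0 .
\end{equation}

\medskip\noindent\emph{Step 2: small temperatures.}
Let $\boldsymbol\psi=A^{-1}\PP\big((D\theta)\nabla L^{-1}D\theta\big)$. Testing \eqref{closed} with $L^{-1}D\theta$ gives
\[
\frac12\frac d{dt}\|\theta\|_{-1}^2+\|D\theta\|_{L^2}^2=(\nabla\bu,\nabla\boldsymbol\psi)=-(\nabla\eta\otimes\nabla\eta,\nabla\boldsymbol\psi).
\]
Since $W^{1,4}\subset L^\infty$, we have $\|\nabla\boldsymbol\psi\|_{L^\infty}\le C\|D\theta\|_{L^4}^2$, and the latter norm is nonincreasing. Also, $\int_t^\infty\|\nabla\eta\|_{L^2}^2\le\int_t^\infty\|\nabla\theta\|_{L^2}^2=\frac12\|D\theta(t)\|_{L^2}^2$. Hence, for every $t\ge0$,
\begin{equation}\label{tail}
\Big|\int_t^\infty\|D\theta\|_{L^2}^2\,dt'-\frac12\|\theta(t)\|_{-1}^2\Big|\le C(\Omega)\|D\theta(t)\|_{L^4}^4 .
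\end{equation}

\medskip\noindent\emph{Step 3: mixing and unmixing protocols.}
Choose coordinates so that a closed ball centered at the origin lies in $\Omega$. Let $\chi(|x|)$ be a nonzero smooth radial function supported in this ball. Let $\bw_n=n\chi(|x|)(-x_2,x_1)$, with third component zero if $d=3$. Let $f_0=x_1\chi_1(|x|)$, where $\chi_1\ne0$ is smooth and supported in an interval on which $\chi'\ne0$. The time-one map of $\bw_n$ carries $f_0$ to
\[
f_n=\chi_1(|x|)\big(x_1\cos(n\chi)+x_2\sin(n\chi)\big).
\]
By the Riemann--Lebesgue lemma, $f_n\rightharpoonup0$ in $L^2$, and so $\|f_n\|_{-1}\to0$. The protocol $-\bw_n$ carries $f_n$ back to $f_0$.

By Lemma \ref{synth}, we can therefore choose a smooth $f\neq0$ with mean zero and a list of waves for which
\[
\varrho=\frac{\|\bar f\|_{-1}^2}{\|f\|_{-1}^2},\qquad \bar f=f\circ(\Psi^N)^{-1},
\]
satisfies either $\varrho>2R/c_f$ or $\varrho<c_f/(2R)$, as we wish.

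\medskip\noindent\emph{Step 4: choice of the data.}
For $\alpha\in(0,1]$, take the datum \eqref{datum} with
\[
K_j=\delta^{-2(N+1-j)},\qquad t_*=\delta^2,\qquad 0<\varepsilon\le\delta^{4N+2}.
\]
Then \eqref{params} holds with $M=2N$, and $\theta_0$ does not depend on $\varepsilon$. All limits below are taken as $\delta\to0$ and are uniform in $\varepsilon$.

The data $\theta_0$ are uniformly bounded and converge weakly to $\alpha f$. Thus $\mathcal I_0\to\frac12\alpha^2\|f\|_{-1}^2$. Since $t_*\ge t_{N-1}$ and $K_N^2t_*=\delta^{-2}$, Proposition \ref{stab} gives $\theta(t_*)\to\alpha\bar f$ in $L^2$. By the maximum principle, the convergence also holds in $L^4$. The interval $[0,t_*]$ contributes $O(\delta^2)$ to $\mathcal I$. Hence \eqref{tail} at $t=t_*$ yields
\[
\limsup_{\delta\to0}\Big|\frac{\mathcal I}{\mathcal I_0}-\varrho\Big|\le C\alpha^2\frac{\|f\|_{L^4}^4}{\|f\|_{-1}^2}.
\]
Fix $\alpha$ so that the right side is less than $\varrho/4$. Then fix $\delta$ so small that
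\[
\frac\varrho2\le\frac{\mathcal I}{\mathcal I_0}\le\frac{\mathcal I+\frac\varepsilon2\|\theta_0\|_{L^2}^2}{\mathcal I_0}\le2\varrho .
\]
By \eqref{JI}, $c_f\varrho/2\le\Jfb/J_0\le2\varrho/c_f$ for $T_0=\theta_0/\Lambda$ and all $\tau\le\delta^{4N+2}/\kappa$. The two choices of $\varrho$ give $\Theta_+$ and $\Theta_-$, and we take for $\tau_0$ the smaller of the two thresholds.
\end{proof}

\begin{remark}
For $\gamma=\tau^2$, the temperatures in (b) do not depend on the parameters. The lower bound in \eqref{JI} uses only the variance term of the cost. So the loss for $\Theta_+$ would persist if the control were free of charge: the feedback unmixes the temperature. This is consistent with the numerical finding of \cite{HLW}, where the parameters are tuned after the initial temperature is given.
\end{remark}

\section{Conclusions}

For $\tau=\gamma^\mu$ with $1/3<\mu<1/2$ and $\gamma\to0$, the law \eqref{law} can be made to follow any smooth, compactly supported incompressible motion during an initial time window. The motion is selected by features of the initial temperature that are small in $C^{0,\beta}$, and this is possible in the window exactly when $\beta<1$. For small $\tau$, such features can make the feedback better or worse than no control by any prescribed factor.

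The results have limits. Theorem \ref{main} does not describe the solution at times of order $\gamma/\tau^2$ and later, when the smooth part of the temperature begins to stir itself. In particular, we do not claim that the exponent in Corollary \ref{lower} is attained. Theorem \ref{ratio}(b) gives no rate in $\tau$, and we do not know whether the order $1/\tau$ of $Q_\tau$ is sharp. The proofs also use the smoothness of $\Gamma$, so they do not cover the square used in the experiments of \cite{HLW}.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{drift}.}
Subtracting spatial means, we may assume that $z$ and $G$ have mean zero. On functions with mean zero, $L^{1/2}$ is an isomorphism from $W^{1,p}$ to $L^p$ and from $L^p$ to $(W^{1,p'})'$. For $\bu=0$, maximal regularity therefore gives, on any interval $\mathcal J=[t',t'']$,
\begin{equation}\tag{A.1}\label{A1}
\|z(t'')\|_{\cB_{p,q}}+\|\nabla z\|_{L^q(\mathcal J;L^p)}\le C_0\big(\|z(t')\|_{\cB_{p,q}}+\|F\|_{L^q(\mathcal J;L^p)}+\|G\|_{L^q(\mathcal J;L^p)}\big),
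\end{equation}
where $C_0$ does not depend on $\mathcal J$.

For general $\bu$, suppose first that $\int_{\mathcal J}\|\nabla\bu\|_{L^\infty}\le c_1\le1$. Let $X$ be the flow of $\bu$ with $X_{t'}=\id$. Changing variables in the weak formulation shows that $\tilde z=z\circ X$ solves
\[
\partial_t\tilde z+L\tilde z=\dv\big((\mathsf M-I)\nabla\tilde z+(\nabla X)^{-1}F\circ X\big)+G\circ X,\qquad \mathsf M=(\nabla X)^{-1}(\nabla X)^{-\top}.
\]
Here $\|\mathsf M-I\|_{L^\infty}\le Cc_1$. Fix $c_1$ so that $C_0\|\mathsf M-I\|_{L^\infty}\le1/2$. A Neumann series then produces a solution that satisfies \eqref{A1} with a larger constant. Since $p,q\ge2$, this solution lies in the energy class, and so it equals $\tilde z$.

Composition with $X^{-1}$ is bounded on $W^{1,p}$. Because $X$ preserves volume, it is also bounded on $(W^{1,p'})'$ by duality, and hence on $\cB_{p,q}$ by interpolation. Thus $z$ itself satisfies \eqref{A1} with a constant depending only on $\Omega,p,q$. Finally, we split $[0,t]$ into at most $1+B/c_1$ such intervals and iterate. \qed

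\bigskip
\noindent\textbf{Proof of Lemma \ref{wave}.}
Let $\mathcal U$ be the set of $U\in C([0,\infty);V)$ with $\|U(t)\|_{H^6}\le C_0he^{-t}$, where $C_0$ will be chosen below. This set is complete for the distance $\sup_te^t\|U_1-U_2\|_{H^1}$. Given $U\in\mathcal U$, solve the two linear transport equations in \eqref{cell}, and put $\mathcal TU=\frac12\cS(a^2\nabla\varphi\otimes\nabla\varphi)$.

Let $\psi=\varphi-e\cdot x$. The usual Sobolev energy estimates for transport equations have no boundary terms, because $U|_\Gamma=0$. They give
\begin{align*}
\frac d{dt}\|\psi\|_{H^6}&\le C\|U\|_{H^6}\big(1+\|\psi\|_{H^6}\big),\\
\frac d{dt}\|a\|_{H^5}&\le\big(-1+C\|U\|_{H^6}+C\||\nabla\varphi|^2-1\|_{H^5}\big)\|a\|_{H^5}.
\end{align*}
If $C_0h$ is small, it follows that
\[
\|\psi\|_{H^6}\le CC_0h,\qquad |\nabla\varphi|^2\ge\tfrac34,\qquad \|a\|_{H^5}\le2\sqrt h\,\|b\|_{H^5}e^{-t/2}.
\]
By \eqref{stokes}, $\|\mathcal TU\|_{H^6}\le C(\Omega)\|b\|_{H^5}^2he^{-t}$. We fix $C_0\ge C(\Omega)\|b\|_{H^5}^2$. Then $\mathcal T$ maps $\mathcal U$ into itself for small $h$.

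Let $U_1,U_2\in\mathcal U$ be at distance $\ell$. The equation for $\varphi_1-\varphi_2$ gives $\|\varphi_1-\varphi_2\|_{H^1}\le C\ell$. Next,
\[
\frac d{dt}\|a_1-a_2\|_{L^2}\le-\frac34\|a_1-a_2\|_{L^2}+C\sqrt h\,e^{-t/2}\ell,
\]
so $\|a_1-a_2\|_{L^2}\le C\sqrt h\,e^{-t/2}\ell$. Hence $\|\mathcal TU_1-\mathcal TU_2\|_{H^1}\le Che^{-t}\ell$, and $\mathcal T$ is a contraction for small $h$. Its fixed point solves \eqref{cell}. The Sobolev embedding gives \eqref{wavebounds}, and the first bound in \eqref{waveflow} follows from the flow equation. The support of $a(t)$ is the image of the support of $b$ under $Y(t)$.

It remains to identify $\Psi$. The function $\tilde a=a-2\sqrt h\,e^{-t}b$ vanishes at $t=0$ and satisfies
\[
(\partial_t+1)\tilde a=-U\cdot\nabla a-(|\nabla\varphi|^2-1)a .
\]
The right side is $O(h^{3/2}e^{-t/2})$ in $H^4$, and therefore so is $\tilde a$. By \eqref{stokes},
\[
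\|U-2he^{-2t}\cS(b^2e\otimes e)\|_{H^5}\le Ch^2e^{-t}.
\]
We also have $\|U\circ Y-U\|_{C^1}\le Ch^2e^{-t}$. Inserting these two bounds in $\Psi-\id=\int_0^\infty U\circ Y\,dt$ gives the second estimate in \eqref{waveflow}. \qed

\end{document}
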